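# MinMax Sampling by One Square: A Short Proof of Optimality among Unbiased Summaries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Devices in a wide-area system often replace their vectors by sparse random summaries before aggregation. The main theorem of Zhao et al. (SIGMOD 2022) states that MinMax$_{\rm opt}$ has the smallest maximum variance among all unbiased sampling schemes with a given expected sample size. The original proof reduces arbitrary schemes to Poisson sampling and then optimizes within that class. In this paper, we prove the full theorem by choosing one coordinate and expanding one square, with no reduction or auxiliary lemma. The same square identifies all optimal schemes. As a separate result, we show that the fixed-size scheme MinMax$_{\rm adp}$ with $K\ge2$ samples has maximum variance at most that of MinMax$_{\rm opt}$ with $K-1$ expected samples, on every vector with more than $K$ non-zero values.

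## 1 INTRODUCTION

### 1.1 Background and Motivation

In global aggregation, a central device estimates the sum of vectors held by many local devices. To save bandwidth, a device holding $V=\langle v_1,\dots,v_m\rangle$ sends a random vector $\hat V$ with few non-zero entries. Zhao et al. [1] require $\hat V$ to be unbiased and measure its error by the largest variance of an entry.

Their scheme MinMax$_{\rm opt}$ keeps $v_j$ with probability $v_j^2/(v_j^2+C)$, where $C$ is chosen to make the expected sample size $K$. Every non-zero value is then estimated with variance $C$. Their main theorem [1, Theorem 3.5] says that no unbiased scheme with this expected sample size has maximum variance below $C$.

### 1.2 Limitations of Prior Art

We know of two routes to this theorem in the literature. Both begin by modifying the competing scheme.

**Reduction to Poisson sampling:** The proof in [1] has three stages. A conditional variance computation replaces each estimate by a two-valued one. The variance formula for two-valued estimates is then inverted and summed, which gives optimality within that class. Finally, an argument by contradiction transfers the bound to all schemes. This is the only explicit proof of the theorem that we know.

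**General optimization:** Barnes et al. [2] characterize optimal unbiased sparsifications for strictly convex, additively separable losses. Their result can be applied to the present problem through a suitably weighted squared loss. Its proof also reduces to two-valued estimates, and then uses the Karush–Kuhn–Tucker conditions.

### 1.3 Our Proposed Proof

We leave the competing scheme unchanged. Since its budget is no larger, it samples some coordinate $j$ no more often than MinMax$_{\rm opt}$ does. Let $I_j$ indicate that it samples $j$, and let $a_j$ be the value that MinMax$_{\rm opt}$ would send there. Expanding a square gives

$$0\le E\big[(\hat v_j-a_jI_j)^2\big]\le D[\hat v_j]-C,$$

where $D$ denotes variance. This is the whole lower bound.

Such a square underlies the classical second-moment inequality $(E[X])^2\le E[X^2]\Pr[X\ne0]$ (see [3] for a general form), and we do not claim it as new. The simplification comes from choosing the coordinate first and taking the multiplier $a_j$ from the scheme to be certified. No conditioning, optimization or inversion is then needed.

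### 1.4 Main Contribution

- We give a direct proof of the optimality of MinMax$_{\rm opt}$ among all unbiased schemes with expected sample size at most $K$ (Theorem 3.1). It also yields the equality cases (Corollary 3.2).
- We prove that MinMax$_{\rm adp}$ loses at most one sample against this optimum, when $K\ge2$ and the vector has more than $K$ non-zero values (Theorem 3.5). In [1], this comparison is proved for constant vectors only. Our proof of the main theorem does not depend on this addition.

## 2 PRELIMINARY

We use the model of [1]. We fix one device and omit its index. Table 1 collects the notation.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $v_j,\ \hat v_j$ | The $j$-th value and its estimate |
| $I_j,\ p_j$ | The indicator and the probability of $\hat v_j\ne0$ |
| $K$ | The sample budget |
| $C=C(K)$ | The solution of Equation (1) |
| $\pi_j,\ a_j$ | The sampling probability and the transmitted value in MinMax$_{\rm opt}$ |

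**Definition 2.1. (Unbiased sampling scheme)** An unbiased sampling scheme for $V\in\mathbb R^m$ is any real random vector $\hat V$ with $E[\hat v_j]=v_j$ for all $j$. Its expected sample size is $\sum_jp_j$, and its maximum variance is $\max_jD[\hat v_j]\in[0,\infty]$.

The distribution of $\hat V$ may depend on $V$ in any way. Its entries may be dependent, and may take infinitely many values of either sign.

**Trivial cases:** Both MinMax schemes estimate a zero value by zero, with no cost and no error. Deleting these coordinates from a competitor increases neither its sample size nor its maximum variance. If $K$ is at least the number of non-zero values, sending them all gives variance $0$. If $K=0$, only the zero vector has an unbiased scheme. We therefore assume that every $v_j\ne0$ and that $0<K<m$.

**The constant $C$:** Let $C=C(K)>0$ solve

$$\sum_{j=1}^m\frac{v_j^2}{v_j^2+C}=K.\tag{1}$$

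The left side decreases continuously and strictly from $m$ to $0$, so the solution exists and is unique.

## 3 MINMAX SAMPLING

Section 3.1 contains the complete proof of the main theorem. Section 3.2 proves the additional result on the adaptive version.

### 3.1 Optimal Version

**Sampling process of MinMax$_{\rm opt}$:** Put $\pi_j=v_j^2/(v_j^2+C)$ and $a_j=v_j/\pi_j$. The scheme estimates $v_j$ by $a_j$ with probability $\pi_j$, and by $0$ otherwise. These definitions give

$$a_j^2\pi_j=a_jv_j=v_j^2+C.\tag{2}$$

Each estimate thus has mean $v_j$ and variance $C$. The expected sample size is $\sum_j\pi_j=K$.

**Theorem 3.1 (Zhao et al. [1]).** *Every unbiased sampling scheme with expected sample size at most $K$ has maximum variance at least $C$. Hence MinMax$_{\rm opt}$ minimizes the maximum variance among these schemes.*

*Proof.* Since $\sum_jp_j\le K=\sum_j\pi_j$, some $j$ has $p_j\le\pi_j$. Using $\hat v_jI_j=\hat v_j$ and $I_j^2=I_j$, and then (2), we get

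$$0\le E\big[(\hat v_j-a_jI_j)^2\big]=D[\hat v_j]+v_j^2-2a_jv_j+a_j^2p_j\le D[\hat v_j]-C.\qquad\square$$

**Example of the proof:** Let $V=\langle1,2\rangle$ and $K=1$. Then $C=2$, $\pi=\langle1/3,2/3\rangle$ and $a_1=a_2=3$. A competitor has $p_1\le1/3$ or $p_2\le2/3$. In the first case, $0\le D[\hat v_1]+1-6+3$. In the second, $0\le D[\hat v_2]+4-12+6$. Either way, some variance is at least $2$.

Keeping all $m$ squares shows when equality holds.

**Corollary 3.2.** *An unbiased scheme with expected sample size at most $K$ has maximum variance $C$ if and only if each $\hat v_j$ equals $a_j$ with probability $\pi_j$ and $0$ otherwise.*

*Proof.* Sufficiency follows from (2). For necessity, use (2) to write the expansion above as

$$E\big[(\hat v_j-a_jI_j)^2\big]=D[\hat v_j]-C+a_j^2(p_j-\pi_j).$$

Dividing by $a_j^2$ and summing gives

$$\sum_jE\Big[\Big(\frac{\hat v_j}{a_j}-I_j\Big)^2\Big]=\sum_j\frac{D[\hat v_j]-C}{a_j^2}+\sum_jp_j-K\le0.$$

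Hence $\hat v_j=a_jI_j$ almost surely, and unbiasedness forces $p_j=\pi_j$. $\square$

**Optimal schemes (Corollary 3.2):** Optimality determines the distribution of each estimate. It places no restriction on the dependence between them.

### 3.2 Adaptive Version

**Sampling process of MinMax$_{\rm adp}$:** Let $K$ be an integer with $1\le K<m$. Draw independent uniform numbers $r_j\in(0,1)$, and form the priorities $q_j=(1/r_j-1)v_j^2$. These are almost surely distinct, and

$$\Pr[q_j>t]=\frac{v_j^2}{v_j^2+t}\qquad(t>0).\tag{3}$$

Let $\tau$ be the $(K+1)$-th largest priority. The scheme sets $\hat v_j=v_j+\tau/v_j$ if $q_j>\tau$, and $\hat v_j=0$ otherwise. It samples exactly $K$ values.

We first recover [1, Theorems 3.6 and 3.7], using the conditioning argument of [4] and [1].

**Lemma 3.3.** *MinMax$_{\rm adp}$ is unbiased, and $D[\hat v_j]=E[Q_j]$, where $Q_j$ is the $K$-th largest of the priorities other than $q_j$.*

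*Proof.* Fix the other priorities. Coordinate $j$ is sampled exactly when $q_j>Q_j$, and then $\tau=Q_j$. By (3), $\hat v_j$ has the two-valued distribution of Section 3.1 with $Q_j$ in place of $C$. Its conditional mean is $v_j$, and its conditional second moment is $v_j^2+Q_j$. Now average over the other priorities. $\square$

It remains to bound the mean of an order statistic.

**Lemma 3.4.** *For every integer $k$ with $1\le k<m$, the $(k+1)$-th largest priority has mean at most $C(k)$.*

*Proof.* For $x\in[0,\infty)^m$, use the priorities $q_j=(1/r_j-1)x_j$, and let $T(x)$ be the mean of the $(k+1)$-th largest. We must show $T(w)\le C(k)$, where $w_j=v_j^2$.

The probability that at least two priorities exceed $t$ is at most $(\sum_jx_j)^2/t^2$, so $T$ is finite. The order statistic is continuous and monotone in $x$, so $T$ is continuous by dominated convergence. If $x$ has at most $k$ non-zero entries, then $T(x)=0$.

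*Step 1: a direction in which $T$ has slope one.* Suppose that $J=\{j:x_j>0\}$ has more than $k$ elements. Choose a $k$-subset $A$ of $J$ with probability proportional to $\prod_{j\in A}x_j$, and let $s_j=\Pr[j\in A]$. Then $0\le s_j<1$ and $\sum_js_j=k$. Define

$$u_j=\frac{s_j}{1-s_j}=\frac{x_j\,e_{k-1}(x_{-j})}{e_k(x_{-j})},$$

where $e_h$ is the $h$-th elementary symmetric polynomial and $x_{-j}$ omits $x_j$. Note that $u_j=0$ for $j\notin J$.

Let $N_j(t)$ count the indices $l\ne j$ with $q_l>t$. By independence,

$$\Pr[N_j(t)=h]=t^{-h}e_h(x_{-j})\prod_{l\ne j}\frac{t}{x_l+t},$$

and therefore

$$u_j\,t\,\Pr[N_j(t)=k]=x_j\Pr[N_j(t)=k-1].\tag{4}$$

For $j\in J$, the tail formula for the mean gives

$$T(x)=\int_0^\infty\Big(\Pr[N_j(t)>k]+\frac{x_j}{x_j+t}\Pr[N_j(t)=k]\Big)dt,$$

$$\partial_jT(x)=\int_0^\infty\frac{t\,\Pr[N_j(t)=k]}{(x_j+t)^2}\,dt.$$

Since $k\ge1$, a union bound shows that the last numerator is at most $\sum_lx_l$. Dominated convergence therefore justifies the differentiation, and shows that $T$ is continuously differentiable near $x$ in the coordinates of $J$.

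The density of $q_j$ is $x_j/(x_j+t)^2$. By (4), $u_j\,\partial_jT(x)$ is thus the probability that $q_j$ is the $k$-th largest priority. Consequently,

$$\sum_{j\in J}u_j\,\partial_jT(x)=1.\tag{5}$$

*Step 2: a linear function with slope at least one.* Take the probabilities $\pi_j=w_j/(w_j+C(k))$ for budget $k$, and put

$$L(y)=\frac{\sum_j(1-\pi_j)^2y_j}{\sum_j\pi_j(1-\pi_j)}.$$

Since $(1-\pi_j)w_j=C(k)\pi_j$, we have $L(w)=C(k)$. For any $u$ from Step 1,

$$(1-\pi_j)^2u_j=\pi_j(1-\pi_j)+(s_j-\pi_j)+\frac{(s_j-\pi_j)^2}{1-s_j}.$$

Both the $s_j$ and the $\pi_j$ sum to $k$, so summing over $j$ gives $L(u)\ge1$.

*Step 3: comparison.* Fix $\varepsilon>0$, and let $x$ maximize $T-(1+\varepsilon)L$ on the box $\prod_j[0,w_j]$. Suppose the maximum is positive. Then $T(x)>0$, so Step 1 applies at $x$, and $x-\eta u$ lies in the box for small $\eta>0$. By (5), the derivative of $T-(1+\varepsilon)L$ along this path at $\eta=0$ is

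$$-1+(1+\varepsilon)L(u)\ge\varepsilon.$$

This contradicts maximality. Hence $T(w)\le(1+\varepsilon)C(k)$ for every $\varepsilon>0$. $\square$

**Theorem 3.5.** *Let $V$ have $m$ non-zero values, and let $K$ be an integer with $2\le K<m$. Then MinMax$_{\rm adp}$ with $K$ samples satisfies*

$$C(K)\le\max_jD[\hat v_j]\le C(K-1).$$

*Proof.* The scheme is unbiased, so Theorem 3.1 gives the lower bound. Each $Q_j$ is at most the $K$-th largest of all the priorities. Lemma 3.3 and Lemma 3.4 with $k=K-1$ give the upper bound. $\square$

**Sharpness of the bound (Theorem 3.5):** Take $V=\langle1,\dots,1,\delta\rangle$ with $\delta\neq0$. The $K$-th smallest of $m-1$ uniform numbers has distribution ${\rm Beta}(K,m-K)$, and its reciprocal has mean $(m-1)/(K-1)$. Lemma 3.3 gives $D[\hat v_m]=(m-K)/(K-1)$. By (1), $C(K-1)$ tends to the same number as $\delta\to0$. The upper bound is therefore sharp for every $m$ and $K$ in the theorem.

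The condition $K\ge2$ is also necessary. A single priority has infinite mean by (3), so for $K=1$ every variance is infinite.

## 4 RELATED WORK

**MinMax Sampling:** Both schemes and the statement of Theorem 3.1 are due to Zhao et al. [1]. Wolfrath and Chandra [5] study a biased variant, and quote the optimality theorem without a new proof.

**Optimal unbiased sampling:** Duffield, Lund and Thorup [4, Section 3.1] show that threshold sampling minimizes the total variance by balancing probability against variance item by item. The weighted sum in Corollary 3.2 is a certificate of the same kind. The conclusion of that corollary corresponds to the case of the loss $\sum_j(\hat v_j-v_j)^2/a_j^2$ in Barnes et al. [2, Theorem 2 and Section IV]. Aronow and Lopatto [6] solve a different minimax problem, for population totals, by projecting onto variables built from inclusion indicators. The elementary identity in Step 2 of Lemma 3.4 is a form of their Equation (6).

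**Order sampling:** The selection rule of MinMax$_{\rm adp}$ is Rosén's Pareto sampling [7]. The random subset in Step 1 is Hájek's rejective, or conditional Poisson, sample [8]. Bondesson, Traat and Lundqvist [9] study how close these two designs are.

The model for Theorem 3.5 is Szegedy's theorem [10], conjectured in [4], that priority sampling loses at most one sample against the optimal total variance. Daliri et al. [11] give a short proof of the resulting variance bound. Those results concern different priorities and a different objective. We are not aware of an earlier proof of Theorem 3.5 for general vectors.

## 5 CONCLUSION

The optimality of MinMax$_{\rm opt}$ among unbiased schemes follows from one square, taken at a coordinate that the competitor samples no more often. The same square describes all optimal schemes. A separate comparison argument shows that, for $2\le K<m$, MinMax$_{\rm adp}$ obtains its fixed sample size at a cost of at most one sample.
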